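# A Short Proof of the Posterior Decorrelation Rate for the Hierarchical Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catalano, Lavenant and Mascari (2025) showed that, under a hierarchical Dirichlet process prior, the posterior kernel correlation between two groups of sizes $n_1$ and $n_2$ is $\mathcal O((n_1n_2)^{-1/2})$ for all non-degenerate data. We derive this theorem from one pathwise identity. Once centred and multiplied by an independent gamma variable, the random probability of each group splits into a bounded signal and orthogonal noise, with a noise term for every observation. The rate is then the classical attenuation of a correlation by noise. No second moment of a Dirichlet law is computed and no conditional variance decomposition is used. The resulting finite-sample bound is sharper than the known one, and it remains informative when one group has a single observation.

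*Keywords.* Attenuation, Bayesian Bootstrap, Hierarchical Dirichlet Process, Kernel Correlation, Partial Exchangeability.

## 1 Introduction

Hierarchical priors let related samples inform each other. In the hierarchical Dirichlet process (hDP) of Teh et al. (2006), two groups of observations are linked through a common random base measure:

$$
X_{i,j}\mid \tilde P_1,\tilde P_2\overset{\text{ind.}}{\sim}\tilde P_i,\qquad 
\tilde P_1,\tilde P_2\mid \tilde P_0\overset{\text{i.i.d.}}{\sim}\mathrm{DP}(c\tilde P_0),\qquad 
\tilde P_0\sim \mathrm{DP}(c_0P_0). \tag{1}
$$

Here $c,c_0>0$ and $P_0$ is an atomless probability. Catalano, Lavenant and Mascari (2025), henceforth CLM, introduced the kernel correlation to quantify the link between $\tilde P_1$ and $\tilde P_2$. Their main asymptotic result, Theorem 18, states that after $n_i$ observations in group $i$ this correlation is $\mathcal O((n_1n_2)^{-1/2})$ as $\max(n_1,n_2)\to\infty$. The data are arbitrary sequences, subject only to a non-degeneracy condition.

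The aim of this note is a simpler proof of that theorem. The same rate occurs in an elementary situation, which goes back to Spearman (1904).

**Example 1.** Let $R_1,R_2$ be real random variables with variance $r$ and correlation $\rho$. Let $Y_i=R_i+\varepsilon_{i,1}+\dots+\varepsilon_{i,n_i}$, where the errors have variance $\sigma^2$ and are uncorrelated with each other and with $R_1,R_2$. The errors increase the variances and leave the covariance unchanged, so

$$
\mathrm{Corr}(Y_1,Y_2)=\frac{\rho}{\sqrt{1+n_1\sigma^2/r}\,\sqrt{1+n_2\sigma^2/r}}.
$$

We show that the hDP posterior has this signal-plus-noise structure after a random change of scale.

The only earlier proof we know is that of CLM. It conditions on $\tilde P_0$ and on the latent tables of Camerlenghi et al. (2019), although CLM point out that the law of the tables plays no role. It then applies a formula for the kernel variance of a Dirichlet process, which CLM obtain from the set-wise formula by a monotone class argument. The formula is expanded over the updated base measure, and the laws of total variance and total covariance remove the conditioning. We keep their starting point, conditional conjugacy, and their plan of bounding the covariance from above and the variances from below. The moment formula, its expansion and both decompositions are replaced by identity (6) below and Pythagoras' theorem.

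The ingredients of that identity are known. Exponential weights on the observations come from the Bayesian bootstrap (Rubin, 1981), and the corresponding representation of a Dirichlet posterior is standard (Ghosal and van der Vaart, 2017, Proposition G.10). Ray and van der Vaart (2021, equations (2.1)–(2.2)) expand it in centred exponentials to prove a one-sample Bernstein–von Mises theorem, and this is the closest precedent for (6). Undoing the normalization with an independent gamma variable is a familiar route to the Markov–Krein identity (Tsilevich et al., 2000; James, 2005). For hierarchical models, Catalano and Del Sole (2025) use unnormalized measures to describe the posterior under a gamma hyperprior on $c$. Our contribution is to observe that centring at the posterior mean and then undoing the normalization reduces the theorem of CLM to the computation in Example 1.

### Overview and Organization of the Main Results

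Section 2 recalls the kernel correlation and the facts on gamma variables that we need. Section 3 describes the posterior and states its representation (Lemma 1) and the rate (Theorem 2). Section 4 discusses the scope of the argument. Complete proofs are in the Supplementary Material, after the references.

## 2 Preliminaries on Kernels and Dirichlet Processes

Let $\mathbb X$ be a Polish space. A kernel $k$ is a measurable, symmetric, positive semi-definite function on $\mathbb X\times\mathbb X$ with $|k|\le K$ for some $K>0$. For bounded signed measures $\xi,\eta$, set

$$
\langle\xi,\eta\rangle=\iint k(x,y)\,\mathrm d\xi(x)\,\mathrm d\eta(y),\qquad \|\xi\|^2=\langle \xi,\xi\rangle .
$$

This is the inner product of the kernel mean embeddings of $\xi$ and $\eta$ (Berlinet and Thomas-Agnan, 2004), so it is a positive semi-definite bilinear form. We write $d_k(x,y)=\|\delta_x-\delta_y\|$. Following CLM, the kernel covariance of two random probabilities is

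$$
\mathrm{Cov}_k(\tilde P_1,\tilde P_2)=\mathbb E\bigl\langle \tilde P_1-\mathbb E\tilde P_1,\ \tilde P_2-\mathbb E\tilde P_2\bigr\rangle .
$$

The variance $\mathrm{Var}_k$ and, when both variances are positive, the correlation $\mathrm{Corr}_k$ are formed from it as usual. Every random probability satisfies

$$
\mathrm{Var}_k(\tilde P)=\mathbb E\|\tilde P\|^2-\|\mathbb E\tilde P\|^2\le K. \tag{2}
$$

Let $\mathrm{Ga}(a)$ be the gamma law with shape $a$ and unit scale, with $\mathrm{Ga}(0)=\delta_0$. Its mean and variance both equal $a$. We use one textbook property.

**(G)** If $Z_l\sim\mathrm{Ga}(a_l)$, $l=1,\dots,m$, are independent and $\sum_l a_l>0$, then $Z=\sum_l Z_l$ has law $\mathrm{Ga}(\sum_l a_l)$ and is independent of $(Z_1/Z,\dots,Z_m/Z)$.

For a finite non-zero measure $\alpha$, we write $\tilde P\sim \mathrm{DP}(\alpha)$ if, for every measurable partition $A_1,\dots,A_m$, the vector $(\tilde P(A_l))_l$ is distributed as $(Z_l/Z)_l$ with $a_l=\alpha(A_l)$ (Ferguson, 1973).

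## 3 Hierarchical Dirichlet Process a Posteriori

Fix data $\boldsymbol x=((x_{1,j})_{j\le n_1},(x_{2,j})_{j\le n_2})$ with $n_1,n_2\ge1$, and put $N_i=c+n_i$. Given $\tilde P_0$, model (1) consists of two independent Dirichlet process models. Observing $x_1,\dots,x_n$ updates $\mathrm{DP}(\alpha)$ to $\mathrm{DP}(\alpha+\sum_j\delta_{x_j})$ (Ferguson, 1973, Theorem 1). The posterior therefore has the form

$$
\tilde P_i\mid\tilde P_0\overset{\text{ind.}}{\sim}\mathrm{DP}\Bigl(c\tilde P_0+\sum_{j=1}^{n_i}\delta_{x_{i,j}}\Bigr),\qquad \tilde P_0\sim\pi_{\boldsymbol x}. \tag{3}
$$

A statement about every data sequence requires a choice of version. The version chosen by CLM, their (SM9), is (3) with $\pi_{\boldsymbol x}$ a mixture of laws $\mathrm{DP}(c_0P_0+\sum_h\ell_h\delta_{x_h^*})$, where the $x^*_h$ are the distinct observed values and $\ell_h\ge1$. We allow $\pi_{\boldsymbol x}$ to be any law on probabilities, depending on the data in any way.

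**Definition 1** (CLM). The sequence $(x_{i,j})_{j\ge1}$ is *non-degenerate* with respect to $k$ if $\liminf_{n\to\infty}D_i(n)>0$, where

$$
D_i(n)=\frac1{n^2}\sum_{j,h=1}^n d_k^2(x_{i,j},x_{i,h}).
$$

To realize (3), draw $\tilde P_0\sim\pi_{\boldsymbol x}$ and then $\tilde F_1,\tilde F_2\mid\tilde P_0\overset{\text{i.i.d.}}{\sim}\mathrm{DP}(c\tilde P_0)$. Independently of these and of each other, draw $S_i\sim\mathrm{Ga}(c)$ and $E_{i,j}\sim\mathrm{Ga}(1)$, for $i=1,2$ and $j\le n_i$. Define $T_i$ and $\tilde P_i$ by

$$
T_i=S_i+\sum_{j=1}^{n_i}E_{i,j},\qquad T_i\tilde P_i=S_i\tilde F_i+\sum_{j=1}^{n_i}E_{i,j}\,\delta_{x_{i,j}}. \tag{4}
$$

The next lemma is the standard representation mentioned in the introduction, written for two groups.

**Lemma 1.** *The pair $(\tilde P_1,\tilde P_2)$ in (4) has the law (3). Moreover, $T_i\sim\mathrm{Ga}(N_i)$, and $T_1$, $T_2$, $(\tilde P_1,\tilde P_2)$ are independent.*

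**Theorem 2.** *Under (3), for every kernel $k$ and whenever the correlation is defined,*

$$
0\le \mathrm{Corr}_k(\tilde P_1,\tilde P_2\mid\boldsymbol x)\le\prod_{i=1}^2\left(\frac{1+1/N_i}{1+n_iD_i(n_i)/(2c^2K)}\right)^{1/2}. \tag{5}
$$

*If both data sequences are non-degenerate, the right-hand side is at most $C/\sqrt{n_1n_2}$ for all $n_1,n_2\ge1$, with $C$ independent of $n_1,n_2$. In particular,*

$$
\mathrm{Corr}_k(\tilde P_1,\tilde P_2\mid\boldsymbol x)=\mathcal O\Bigl(\frac1{\sqrt{n_1n_2}}\Bigr)\qquad\text{as }\max(n_1,n_2)\to\infty .
$$

The proof consists of centring (4) at the posterior mean $M_i=\mathbb E\tilde P_i$, which gives

$$
T_i(\tilde P_i-M_i)=\underbrace{c\,(\tilde F_i-\mathbb E\tilde F_i)}_{\text{signal}}+\underbrace{(S_i-c)(\tilde F_i-M_i)+\sum_{j=1}^{n_i}(E_{i,j}-1)(\delta_{x_{i,j}}-M_i)}_{\text{noise}}, \tag{6}
$$

and arguing as in Example 1.

**Remark 1.** For the version chosen by CLM, the correlation is defined as soon as $D_1(n_1)>0$ or $D_2(n_2)>0$, as we check in the Supplementary Material. For non-degenerate data this holds whenever $\max(n_1,n_2)$ is large. Thus Theorem 2 contains their theorem in full.

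**Remark 2.** The bound obtained in the proof of CLM is

$$
2c^2K\prod_{i=1}^2\frac{\sqrt{N_i+1}}{n_i\sqrt{D_i(n_i)}} .
$$

It follows from (5) by dropping the summand $1$ in each denominator and using $N_i\ge n_i$. That summand matters when only one sample size diverges. If $n_2=1$, for instance, then $D_2(n_2)=0$ and the last display is infinite, while (5) still gives $\mathcal O(n_1^{-1/2})$.

## 4 Discussion

Identity (6) explains why a nonparametric model decorrelates at a parametric rate. On the scale of $T_i$, all the covariance between the groups is carried by signals of variance at most $c^2K$, whatever the data reveal about $\tilde P_0$. Each observation adds a noise term to its own group only.

The upper bound uses nothing about the joint law of $\tilde F_1$ and $\tilde F_2$. The same proof therefore bounds $|\mathrm{Corr}_k|$ by the right-hand side of (5) when the groups have different, arbitrarily dependent, base probabilities, as in deeper hierarchies. It does rely on a fixed concentration parameter and on property (G), so we make no claim for other group-level priors.

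## Supplementary Material: Proofs of the Statements

### Proof of Lemma 1

By (G), $T_i\sim\mathrm{Ga}(N_i)$ is independent of the weights $W_i=(S_i,E_{i,1},\dots,E_{i,n_i})/T_i$. Hence $T_1$, $T_2$ and $(W_1,W_2,\tilde F_1,\tilde F_2)$ are independent, and $(\tilde P_1,\tilde P_2)$ is a function of the last of these.

Given $\tilde P_0$, the two groups in (4) are independent. For a partition $A_1,\dots,A_m$, property (G) shows that the variables $S_i\tilde F_i(A_l)$ are conditionally independent with laws $\mathrm{Ga}(c\tilde P_0(A_l))$. In (4), each $E_{i,j}$ is added to the cell containing $x_{i,j}$ and raises its shape by one. Dividing by the total $T_i$ gives (3), by the definition of the Dirichlet process. ∎

### Proof of Theorem 2

Taking expectations in (4) and using Lemma 1 gives $N_iM_i=c\,\mathbb E\tilde F_i+\sum_j\delta_{x_{i,j}}$. We rewrite (4) and this equality as

$$
\begin{aligned}
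T_i(\tilde P_i-M_i)&=S_i(\tilde F_i-M_i)+\sum_jE_{i,j}(\delta_{x_{i,j}}-M_i),\\
0&=c\,(\mathbb E\tilde F_i-M_i)+\sum_j(\delta_{x_{i,j}}-M_i).
\end{aligned}
$$

Their difference is (6).

Each noise term in (6) has its own centred factor, $S_i-c$ or $E_{i,j}-1$, which is independent of everything else on the right-hand sides for both groups. So each noise term is orthogonal to every other term for the form $\mathbb E\langle\cdot,\cdot\rangle$. Since $\mathbb E[T_1T_2]=N_1N_2$ and $\mathbb E[T_i^2]=N_i(N_i+1)$, the independence in Lemma 1 yields

$$
N_1N_2\,\mathrm{Cov}_k(\tilde P_1,\tilde P_2)=c^2\,\mathrm{Cov}_k(\tilde F_1,\tilde F_2),\qquad 
N_i(N_i+1)\,\mathrm{Var}_k(\tilde P_i)=r_i+s_i, \tag{7}
$$

where

$$
r_i=c^2\,\mathrm{Var}_k(\tilde F_i),\qquad s_i=c\,\mathbb E\|\tilde F_i-M_i\|^2+\sum_j\|\delta_{x_{i,j}}-M_i\|^2 .
$$

By (2), $r_i\le c^2K$. Also $s_i\ge n_iD_i(n_i)/2$, because with $u_j=\delta_{x_{i,j}}-M_i$,

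$$
n_i^2D_i(n_i)=\sum_{j,h}\|u_j-u_h\|^2=2n_i\sum_j\|u_j\|^2-2\Bigl\|\sum_ju_j\Bigr\|^2\le 2n_is_i .
$$

The Cauchy–Schwarz inequality gives $c^2|\mathrm{Cov}_k(\tilde F_1,\tilde F_2)|\le\sqrt{r_1r_2}$. Therefore, by (7),

$$
\mathrm{Corr}_k(\tilde P_1,\tilde P_2)^2\le\prod_{i=1}^2\Bigl(1+\frac1{N_i}\Bigr)\frac{r_i}{r_i+s_i}\le\prod_{i=1}^2\frac{1+1/N_i}{1+n_iD_i(n_i)/(2c^2K)} .
$$

For the sign, $\tilde F_1$ and $\tilde F_2$ are conditionally independent with mean $\tilde P_0$, so $\mathrm{Cov}_k(\tilde F_1,\tilde F_2)=\mathrm{Var}_k(\tilde P_0)\ge0$. This proves (5).

If both sequences are non-degenerate, choose $\varepsilon>0$ and $n_0$ such that $D_i(n)\ge\varepsilon$ for $n\ge n_0$ and $i=1,2$. The $i$-th factor in the last product is at most $4c^2K/(\varepsilon n_i)$ if $n_i\ge n_0$, and at most $2\le 2n_0/n_i$ otherwise. The rate follows with $C=\max(2n_0,\,4c^2K/\varepsilon)$. ∎

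### Proof of Remark 1

If $D_1(n_1)>0$ or $D_2(n_2)>0$, there are observed values $x,y$ with $d_k(x,y)>0$. In the version of CLM, $\tilde P_0$ has atoms at both almost surely. Given $\tilde P_0$, the mass $\tilde P_i(\{x\})$ is then beta distributed with two positive parameters. Hence

$$
\|\tilde P_i-\delta_x\|\le2\sqrt K\,\bigl(1-\tilde P_i(\{x\})\bigr)
$$

falls below any positive threshold with positive probability. If $\mathrm{Var}_k(\tilde P_i)=0$, then $\|\tilde P_i-M_i\|=0$ almost surely, which forces $\|M_i-\delta_x\|=0$. Likewise $\|M_i-\delta_y\|=0$, contradicting $d_k(x,y)>0$. So both variances are positive. ∎
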